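# A Direct Proof That Mixed Stationary Nash Equilibria Are the Rest Points of Excess Payoff and Pairwise Comparison Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pedroso, Agazzi, Heemels, and Salazar introduced an evolutionary model for continuous-time finite-state mean field games in which every deterministic policy induces a single recurrent class of states. Their main result has two parts. Every mixed stationary Nash equilibrium (MSNE) is a rest point under imitative via comparison, excess payoff, and pairwise comparison revision protocols. Under the last two families, every rest point is a MSNE. We give a short, self-contained proof of both parts that uses no theorem on static population games. One inequality shows that nobody switches policy at equilibrium, and one weighted sum of the master equation gives the converse. The proof requires no regularity of the payoffs. It also covers sums of these protocols, provided that, for the converse, each class has an excess payoff or pairwise comparison summand.

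**Index Terms.** Evolutionary game theory, mean field games, Nash equilibria, revision protocols.

## I. Introduction

Terminals that share a wireless channel and users who spend tokens on a congested resource belong to large populations in which each player's reward depends on what the others do. Each player also carries an individual state, such as a battery level or a token balance. A player therefore chooses a *policy*, which assigns an action to each state. Pedroso, Agazzi, Heemels, and Salazar [1] model such players as revising their policies myopically, according to a *revision protocol*. Their main result [1, Theorems 4 and 5] relates the rest points of the resulting dynamics to the *mixed stationary Nash equilibria* (MSNE). These are the distributions at which only optimal policies are used and the users of each policy are in steady state.

The individual states create a difficulty that static games do not have. A static population is at rest as soon as the flows into and out of each strategy balance. In a dynamic game, two policies can exchange equal masses of players who are in different states, and this disturbs the state distribution of both [1, Example 3]. Information on *net* flows is therefore not enough.

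> For excess payoff and pairwise comparison protocols, the result follows from a dichotomy on the individual switches. If every policy in use is optimal, then nobody switches. If not, then the switches have a strictly positive total payoff gain, which is impossible at a rest point.

### A. State-of-the-art

For static games, Sandholm proved that excess payoff dynamics [3] and pairwise comparison dynamics [4] have two properties. The first is *Nash stationarity*: the rest points are the Nash equilibria. The second is *positive correlation*: away from rest, the motion has a positive inner product with the payoff vector. See also [2, Chap. 5].

The proof in [1] starts from this theory. It imports positive correlation for three families of protocols and Nash stationarity for two [2, Theorems 5.4.9, 5.5.2, and 5.6.2], together with [2, Proposition 5.2.1]. These results concern net flows, so the flows in each state must then be recovered. Switches between optimal policies are excluded using, for excess payoff protocols, [2, Exercise 5.5.7]. Switches to suboptimal policies are excluded by a sign argument on the net flows. The two cases are combined by splitting the revision flow into four sums [1, Lemmas 6 and 7]. We know of no other proof. The later work of Grassi [5] on this model concerns finite-population approximation.

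The ingredients of our proof are also due to Sandholm. The total payoff gain is the inner product that appears in positive correlation [2]–[4]. Its use to detect equilibria, including under sums of protocols, is standard for static games (see, e.g., [6, Sec. III]). The vanishing of excess payoff switch rates at equilibrium goes back to [3], where, as we recall it, it is obtained from perturbations like the one in Lemma 2 below. What we add is the observation that these two computations, applied directly to the state-policy dynamics, are the whole proof.

### B. Statement of Contributions

- In Section V, we prove [1, Theorems 4 and 5] at full strength from the definitions. A single inequality treats optimal and suboptimal destinations together. This removes the passage to net flows and back, and with it the three static theorems. In particular, the theory of imitative dynamics is neither cited nor reproved.
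- The same proof applies to arbitrary payoff maps and needs no Lipschitz conditions. It extends to sums of protocols from the three families, with the converse requiring an excess payoff or pairwise comparison summand in each class (Corollary 1).

The existence and finite-population approximation theorems of [1] are separate results, which we do not revisit.

### C. Notation

We write $[C]=\{1,\dots,C\}$. The vector of ones is $\mathbf 1$, and $e_u$ is the unit vector of coordinate $u$. Inequalities between vectors hold entrywise, and $[a]_+=\max(a,0)$.

## II. Model

This section recalls the part of the model of [1] that the theorems involve.

### A. Mean Field Model

There are $C$ classes of players. A class $c\in[C]$ has mass $m^c>0$ and is described as follows.

- *States and actions*: The state set $\mathcal S^c$ is finite, and each state $s$ has a finite nonempty action set $\mathcal A^c(s)$.
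- *State transitions*: A player acts at rate $R_{\mathrm d}^c>0$. Action $a$ in state $s'$ leads to state $s$ with probability $\phi^c(s\mid s',a)$.
- *Policies*: A deterministic policy $u$ selects an action $u(s)\in\mathcal A^c(s)$ in each state. These policies form a finite set $\mathcal U_D^c$. Policy $u$ has the column-stochastic transition matrix $\phi^{c,u}_{ss'}=\phi^c(s\mid s',u(s'))$ and the generator $Q^{c,u}=R_{\mathrm d}^c(\phi^{c,u}-I)$. Thus $\mathbf 1^\top Q^{c,u}=0$.
- *State-policy distribution*: The mass of players in state $s$ who use policy $u$ is $\mu^c[s,u]\ge0$. The mass on policy $u$ is $x^c_u=\sum_s\mu^c[s,u]$, and $\sum_u x^c_u=m^c$. The set of all such $\mu=(\mu^c)_{c\in[C]}$ is $X$.
- *Payoffs*: The payoff of policy $u$ at $\mu\in X$ is a real number $F^c_u(\mu)$.

In [1], $F^c_u(\mu)$ is the long-run average reward of $u$ when the population is held at $\mu$. Its form plays no role here, so $F^c$ may be any map from $X$ to $\mathbb R^{\mathcal U_D^c}$.

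### B. Assumptions

Of the three standing assumptions of [1], we keep only the second.

**Assumption 1.** For every $c\in[C]$ and $u\in\mathcal U_D^c$, the chain $\phi^{c,u}$ has exactly one recurrent communicating class.

It enters through a textbook fact [7, Chap. 1], which is needed already to define a MSNE.

**Lemma 1.** *Under Assumption 1, the kernel of $Q^{c,u}$ is spanned by a probability vector $\eta^{c,u}$, the unique stationary distribution of policy $u$.*

*Proof.* See Appendix A. ∎

## III. Equilibria

**Definition 1** (MSNE [1]). A distribution $\mu\in X$ is a *MSNE* if, for all $c\in[C]$ and $u\in\mathcal U^c_D$,

$$x_u^c>0\ \Longrightarrow\ F^c_u(\mu)\ge F^c_v(\mu)\quad\text{for all } v\in\mathcal U_D^c, \tag{1}$$

$$\mu^c[\cdot,u]=x^c_u\,\eta^{c,u}. \tag{2}$$

Condition (1) is optimality of the policies in use, and (2) is stationarity of the states.

## IV. Evolutionary Dynamical Model

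### A. Individual Evolutionary Dynamics

A revision protocol $\rho^c$ gives the rate $\rho^c_{uv}(F,x)\ge0$ at which a player of class $c$ switches from $u$ to $v$, as a function of the payoff vector $F$ and the policy masses $x$ of that class. A switch leaves the player's state unchanged.

**Definition 2** (Imitative via comparison). A protocol is *imitative* if $\rho^c_{uv}(F,x)=r^c_{uv}(F,x)\,x_v/m^c$ with $r^c_{uv}\ge0$. It is *imitative via comparison* if, in addition, $r^c_{uv}(F,x)>0$ exactly when $F_v>F_u$.

**Definition 3** (Excess payoff). Let $\hat F=F-\mathbf 1\,x^\top F/m^c$. An *excess payoff* protocol has the form $\rho^c_{uv}(F,x)=\tau^c_v(\hat F)$, where $\tau^c:\mathbb R^{\mathcal U^c_D}\to\mathbb R_{\ge0}^{\mathcal U^c_D}$ is continuous and *acute*. The latter means that $\tau^c(z)^\top z>0$ for every vector $z$ with a positive entry.

**Definition 4** (Pairwise comparison). A protocol is a *pairwise comparison* protocol if $\rho^c_{uv}(F,x)>0$ exactly when $F_v>F_u$.

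These families contain those of the same names in [1], where further conditions are imposed, such as Lipschitz continuity and monotone net imitation rates.

### B. Mean Field Evolutionary Dynamics

The *master equation* of [1] is

$$\dot\mu^c[s,u]=f^{c,d}_{s,u}(\mu)+f^{c,r}_{s,u}(\mu), \tag{3}$$

where the flows due to state transitions and to revisions are

$$
\begin{aligned}
f^{c,d}_{s,u}(\mu)&=\big(Q^{c,u}\mu^c[\cdot,u]\big)_s,\\
f^{c,r}_{s,u}(\mu)&=\sum_{v\ne u}\big(\mu^c[s,v]\,\rho^c_{vu}-\mu^c[s,u]\,\rho^c_{uv}\big).
\end{aligned}\tag{4}
$$

The rates are evaluated at $(F^c(\mu),x^c)$. The sum in [1] also includes the term $v=u$, which is zero. A *rest point* is a $\mu\in X$ at which the right-hand side of (3) vanishes for all $c$, $s$, and $u$. Since the entries of $\mu^c[\cdot,u]$ sum to $x^c_u$, Lemma 1 gives

$$\text{class } c \text{ satisfies (2)}\iff f^{c,d}(\mu)=0. \tag{5}$$

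## V. MSNE and Evolutionary Equilibria

Each proof in this section fixes one distribution $\mu$ and treats one class at a time, so different classes may use different families of protocols. Within the proofs, we drop the index $c$ and write $F=F^c(\mu)$ and $\rho_{uv}=\rho^c_{uv}(F,x)$.

We first show that nobody switches when all policies in use are optimal.

**Lemma 2.** *Let class $c$ use an imitative via comparison, excess payoff, or pairwise comparison protocol, and let it satisfy (1) at $\mu$. Then $\rho^c_{uv}=0$ whenever $x^c_u>0$ and $v\ne u$. Consequently, $f^{c,r}(\mu)=0$.*

*Proof.* Let $x_u>0$ and $v\neq u$. By (1), $F_v\le F_u$, which gives $\rho_{uv}=0$ for both comparison families.

Consider an excess payoff protocol. By (1), the average payoff equals the maximal payoff, so $\hat F\le0$ and $\hat F_u=0$. For $\varepsilon>0$, let $z=\hat F+\varepsilon^2e_u-\varepsilon e_v$. Then $z_u=\varepsilon^2$, $z_v\le-\varepsilon$, and all other entries of $z$ are nonpositive. Acuteness and $\tau\ge0$ yield

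$$0<\tau(z)^\top z\le\varepsilon^2\tau_u(z)-\varepsilon\,\tau_v(z).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. By continuity, $\tau_v(\hat F)\le0$, so $\rho_{uv}=0$.

Since $x_u=0$ forces $\mu[s,u]=0$, we have $\mu[s,u]\rho_{uv}=0$ for all $s$ and all $u\ne v$. Hence every term of $f^r$ in (4) is zero. ∎

**Theorem 1** ([1, Theorem 4]). *Let Assumption 1 hold, and let each class use an imitative via comparison, excess payoff, or pairwise comparison protocol. Then every MSNE is a rest point of (3).*

*Proof.* In each class, $f^r=0$ by Lemma 2 and $f^d=0$ by (5). ∎

**Remark 1.** Suppose that all players of a class use the same policy $u$. Then any imitative protocol has $\rho_{uv}=0$ for $v\ne u$, because $x_v=0$. Such a class may therefore use any imitative protocol in Theorem 1. This includes the case of a unique optimal policy in [1, Remark 1].

The converse follows by weighting the master equation with the payoffs.

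**Theorem 2** ([1, Theorem 5]). *Let Assumption 1 hold, and let each class use an excess payoff or pairwise comparison protocol. Then every rest point of (3) is a MSNE.*

*Proof.* Let $\mu$ be a rest point. Multiply (3) by $F_u$ and sum over $s$ and $u$. The state transitions contribute nothing, since $\mathbf 1^\top Q^u=0$. What remains is the total payoff gain of the switches:

$$0=G:=\sum_{u,v}x_u\,\rho_{uv}\,(F_v-F_u). \tag{6}$$

Suppose that (1) fails.

- For a pairwise comparison protocol, every term of $G$ is nonnegative, and a pair with $x_u>0$ and $F_v>F_u$ gives a positive term. Thus $G>0$.
- For an excess payoff protocol, summing over $u$ first gives $G=m\,\tau(\hat F)^\top\hat F$. Since a suboptimal policy is in use, the average payoff is below the maximum, so $\hat F$ has a positive entry. Thus $G>0$ by acuteness.

Both cases contradict (6), so (1) holds. Lemma 2 now gives $f^r=0$. As $\mu$ is a rest point, $f^d=0$ as well, and (2) follows from (5). ∎

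This completes the proof of the main result of [1]. The next example explains the restriction $v\ne u$ in Lemma 2.

**Example 1.** Take two policies, with $\tau_1(z)=[z_1]_++[z_1-z_2]_+$ and $\tau_2(z)=[z_2]_+$. Then

$$\tau(z)^\top z=[z_1]_+^2+[z_2]_+^2+z_1[z_1-z_2]_+ .$$

If $z$ has a positive entry, then $z_1>z_2$ implies $z_1>0$, so the last term is nonnegative. Hence $\tau$ is acute, and it is also Lipschitz continuous. At $x=(m,0)$ and $F=(1,0)$, condition (1) holds, yet $\rho_{11}=\tau_1(0,-1)=1$. The vanishing of the rates between optimal policies in [1, Lemma 7(i)] should therefore be read for distinct policies. The theorems of [1] are unaffected, because the rates $\rho_{uu}$ cancel in the master equation.

Both $f^r$ and $G$ are linear in the protocol, so the proofs carry over to players who combine several revision rules.

**Corollary 1.** *Let Assumption 1 hold, and let each $\rho^c$ be a finite sum of imitative via comparison, excess payoff, and pairwise comparison protocols. Then every MSNE is a rest point of (3). If each $\rho^c$ has at least one excess payoff or pairwise comparison summand, then every rest point is a MSNE.*

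*Proof.* See Appendix B. ∎

## VI. Conclusion

When every deterministic policy has a single recurrent class, the equivalence between MSNE and rest points of excess payoff and pairwise comparison dynamics reduces to two facts. Switching stops entirely when the policies in use are optimal, and it has a positive total payoff gain when they are not. The first fact also holds for imitative via comparison protocols. The state dynamics enter only through conservation of mass and uniqueness of the stationary distributions, and the form of the payoffs does not enter at all.

## Appendix

### A. Proof of Lemma 1

We include the standard maximum principle argument. Write $\phi=\phi^{c,u}$. If $\phi^\top h=h$, then $h(s')$ is a weighted average of $h$ over the successors of $s'$. The set on which $h$ is maximal is therefore closed under transitions, so it contains the unique recurrent class. The same holds for the set on which $h$ is minimal. Hence $h$ is constant, and the kernels of $\phi^\top-I$ and $\phi-I$ have dimension one. For any probability vector $\nu$, a limit point of $\frac1K\sum_{k=0}^{K-1}\phi^k\nu$ is a probability vector fixed by $\phi$. It spans the kernel of $Q^{c,u}$. ∎

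### B. Proof of Corollary 1

Fix $\mu$ and a class. If (1) holds, then Lemma 2 applied to each summand gives $f^r=0$. By (5), the class is then at rest exactly when (2) holds. This proves the first claim.

If (1) fails, then each excess payoff or pairwise comparison summand contributes a positive amount to $G$, as shown in the proof of Theorem 2. Each imitative via comparison summand contributes a nonnegative amount, since its rates vanish unless $F_v>F_u$. Under the additional hypothesis, $G>0$, so $\mu$ is not a rest point by (6). Every rest point thus satisfies (1), and then (2) by the previous paragraph. ∎
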